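# Boundary Estimation From Ranks: Matching a Small Informed Minimax Risk at an Arbitrarily Small Cost in Contrast

Claude

*Autonomous unpublished manuscript*

Independent observations at $n$ grid nodes follow one distribution on one side of an unknown boundary and another distribution on the other side. We ask how much accuracy is lost because these distributions are unknown. Error is the proportion of misclassified nodes, and each region is assumed to hold at least a fixed fraction of the nodes. For an otherwise arbitrary collection of boundaries, we construct a randomized rank estimator. We compare it with an informed statistician who knows both distributions, but who has an arbitrarily small fixed fraction of the observations drawn from the wrong one. If the informed minimax risk is $o(1/\log^4 n)$, then our maximum risk is at most $1+o(1)$ times that risk, plus $o(1/n)$. This holds for every fixed pair of distinct distributions, with no smoothness or cardinality condition on the boundaries. Counterexamples show that, in general, the handicap cannot be dropped and some smallness condition on the risk is needed. For Lipschitz boundaries of small enough slope on a cubic grid of any dimension, the handicap disappears and the exact informed minimax constant is attained. The results rest on a general method for converting a rule designed for known distributions into a rank procedure.

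KEY WORDS: Adaptive estimation; Comparison of experiments; Exact minimax constant; Lipschitz; Masking; Partition; Ranks.

## 1. INTRODUCTION

### 1.1 The Statistical Problem

Let $\{X_i: i\in I\}$ be independent real r.v.s, and let $n:=|I|$. For an unknown set $\Theta\subset I$, the distribution of $X_i$ is $F$ when $i\in\Theta$ and $G$ otherwise. A set and its complement describe the same boundary. We therefore measure error by the pseudometric
$$\partial(T,\Theta):=\min\{|T\circ\Theta|,\ |T^c\circ\Theta|\}/n,$$
where $\circ$ is symmetric difference.

Carlstein and Krishnamoorthy (1992) showed that $\Theta$ can be estimated consistently when nothing is known about $F$ and $G$ except that they differ. They proposed their method both as a substitute for a parametric analysis and as a check on one. Either use raises the question of what is given up by not knowing $F$ and $G$.

For a collection $\mathcal T$ of boundaries, the natural benchmark is the *informed minimax risk*
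$$R(\mathcal T;F,G):=\inf_A\ \max_{\Theta\in\mathcal T}\ \mathbf E_{\Theta,F,G}\,\partial(A,\Theta).$$
The infimum is over all randomized estimators, including those that use $F$ and $G$. For most collections the asymptotic value of this risk is unknown. We show that one can compete with it, leading constant included, without evaluating it.

### 1.2 Distributional Assumptions

We assume only that $F\ne G$. For $0\le\lambda<\frac12$, define the *diluted* pair
$$F_\lambda:=(1-\lambda)F+\lambda G,\qquad G_\lambda:=(1-\lambda)G+\lambda F,$$
and put $R_\lambda:=R(\mathcal T;F_\lambda,G_\lambda)$. Dilution multiplies the contrast $F-G$ by $1-2\lambda$.

Theorem 2 gives one estimator $\hat\Theta$, depending on $\mathcal T$ but not on $F$, $G$, or $\lambda$, such that
$$\max_{\Theta\in\mathcal T}\mathbf E_{\Theta,F,G}\,\partial(\hat\Theta,\Theta)\le(1+o(1))R_\lambda+o(1/n)\tag{1}$$
for every fixed $F\neq G$ and every fixed $\lambda>0$ with $R_\lambda=o(1/\log^4n)$. In this range, complete knowledge of the distributions is asymptotically worth no more than an arbitrarily small gain in contrast.

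### 1.3 Grid Assumptions

The general results use no geometry, so $I$ may be any finite set. On a rectangular grid, $\partial$ is the Lebesgue distance of Carlstein and Krishnamoorthy applied to unions of cells. We do not consider the position of a boundary within a cell. All limits are taken as $n\to\infty$, and $\mathcal T$ may change arbitrarily with $n$.

### 1.4 Boundaries

Collections are taken to be closed under complementation. Thus the informed statistician knows the two distributions but is not told which region carries which. Our one condition, imposed on $\Theta$ and on every member of $\mathcal T$, is the following.

*Regularity Condition R (Nontrivial regions).* For a fixed $\theta>0$, we have $\theta n\le|\Theta|\le(1-\theta)n$.

The cardinality and perimeter conditions R.3 and R.4 of Carlstein and Krishnamoorthy are not assumed.

### 1.5 Outline of the Article

Section 2 lists examples. Section 3 constructs the estimator and discusses earlier work. Section 4 states the general results and shows why their restrictions are needed. Section 5 returns to the examples and removes the dilution for a Lipschitz class. Proofs are in the Appendix. The results are asymptotic, and we make no claim about performance on small grids.

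## 2. EXAMPLES

*Example 1. Lipschitz Boundaries.* Let $I=\{1,\dots,k\}^d$, $c_0>0$, and $0<\theta<\frac12$. Consider functions $\phi:\{1,\dots,k\}^{d-1}\to[\theta k,(1-\theta)k]$ with $|\phi(z)-\phi(z')|\le c_0\|z-z'\|_\infty$. The collection $\mathcal L_k$ consists of the sets $\{i:i_d\le\phi(i_1,\dots,i_{d-1})\}$ and their complements. The case $d=1$ is the change point problem. For large $k$, Condition R holds with $\theta/2$.

*Example 2. Scrambled Staircases.* On a $k\times k$ grid, take a region under a monotone staircase that satisfies R, and permute its rows and columns in an unknown way. This describes subjects and tasks of unknown ability and difficulty. The boundary may pass through a positive fraction of all cells.

*Example 3. Binary Image Algorithms.* Suppose that an algorithm has been analyzed only for black-and-white images whose pixels are flipped independently with a known probability $p<\frac12$. We would like to keep its guarantee when the data come from unknown $F$ and $G$.

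*Example 4. Clustering.* Let $\mathcal T$ contain every set satisfying R with $\theta=\frac14$. The location of a node then says essentially nothing about its region.

## 3. THE BOUNDARY ESTIMATOR

### 3.1 The Basic Idea

Divide the ranks into $m$ groups. Given the counts of these groups in the two regions, the law of the grouped data does not involve $F$ or $G$. There are relatively few possible tables of counts, so we try them all. For each guess we manufacture a data set and give it to an informed rule. When the guess is right, the manufactured data have almost exactly the law that the rule expects.

We must then choose among the outputs, although the rule may behave arbitrarily under a wrong guess. For this purpose we replace a small random set of observations by noise and keep the originals for validation. The rule is not told which nodes were replaced. Its errors at these nodes, suitably weighted, therefore estimate its errors at *all* nodes with small relative error.

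Validation cannot separate outputs that differ at only a few nodes, and such differences matter when the risk is of order $1/n$. In that case, however, the selected output is accurate enough to identify the right guess. A final rounding step makes this identification.

### 3.2 Definition of the Boundary Estimator

The parameters are an integer $m\ge2$ and a masking rate $\varepsilon$. Put $\rho:=n^{-1/4}$ and $b:=\lceil n^{2/5}\rceil$. Let $\nu$ be the uniform distribution on $\{1,\dots,m\}$.

An *informed rule* assigns to each unordered pair $w$ of distributions on $\{1,\dots,m\}$ a possibly randomized map $A_w$ from arrays in $\{1,\dots,m\}^I$ to subsets of $I$. No continuity in $w$ or in the array is required.

For a probability vector $p$, write $p[x]:=\sum_{y\le x}p(y)$. Given $p_1\ne p_0$, let $x$ be the smallest maximizer of $|p_1[x]-p_0[x]|$, and call the maximum their *separation*. Their *label score* is
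$$s(y):=\frac{\mathbf I\{y\le x\}-p_0[x]}{p_1[x]-p_0[x]}.$$
It has mean 1 under $p_1$ and mean 0 under $p_0$. Exchanging $p_1$ and $p_0$ replaces $s$ by $1-s$.

All random choices below are made independently.

*Step 1 (Ranks).* Rank the observations, breaking ties at random, and put $Y_i:=\lceil m\cdot\mathrm{rank}(X_i)/n\rceil$. The *table* of a set $T$ is the pair of vectors counting the values of $Y$ in $T$ and in $T^c$.

*Step 2 (Mask).* Include each node in a set $H$ with probability $\varepsilon$. For $i\in H$, draw $V_i$ from $\nu$.

*Step 3 (Guesses).* A *guess* $j$ is an unordered pair $\{a_1,a_0\}$ of nonzero, nonproportional $m$-vectors whose entries are multiples of $b$ in $[0,2n]$. For large $n$ there are at most $n^{2m}$ guesses. For each guess, write $|a_\sigma|$ for the sum of the entries of $a_\sigma$, and put
$$p_\sigma:=a_\sigma/|a_\sigma|,\qquad u_\sigma:=(1-\rho)p_\sigma+\rho\nu,\qquad w^j_\sigma:=(1-\varepsilon)u_\sigma+\varepsilon\nu .$$
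Draw a multinomial vector $M_\sigma$ with $|a_\sigma|$ trials and probabilities $u_\sigma$. Let $D_\sigma:=M_\sigma/|a_\sigma|-u_\sigma$. With $s$ the label score of $(p_1,p_0)$, define
$$K_j(y,z):=(1-\rho)\mathbf I\{z=y\}+\rho/m+\big[s(y)D_1(z)+(1-s(y))D_0(z)\big].\tag{2}$$
If the bracket exceeds $\rho/m$ in absolute value for some $(y,z)$, omit it for all $(y,z)$. In either case $K_j$ is a transition matrix with diagonal entries at least $1-\rho$.

Draw $Z^j_i$ from $K_j(Y_i,\cdot)$. Put $Y^j_i:=V_i$ for $i\in H$ and $Y^j_i:=Z^j_i$ otherwise. Compute $T_j:=A_{w^j}(Y^j)$.

*Step 4 (Pilot).* The *pilot list* consists of the sets $T_j$. Let $\bar h$ be the empirical distribution function of $\{Y_i:i\in H\}$. Choose $\tilde T$ in the pilot list to maximize
$$D(T):=\max_x\Big|\sum_{i\in H\cap T}\big(\mathbf I\{Y_i\le x\}-\bar h(x)\big)\Big|.$$
Let $\hat f_1$ and $\hat f_0$ be the empirical distributions of $Y$ on $H\cap\tilde T$ and $H\setminus\tilde T$. Let $\hat s$ be their label score, and put $\hat g_\sigma:=(1-\varepsilon)\hat f_\sigma+\varepsilon\nu$. If these quantities are undefined, return any set.

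*Step 5 (Selection).* Among the sets $T_j$ and their complements, let $\hat T$ maximize
$$S(T):=\frac m\varepsilon\sum_{i\in H\cap T}\xi(Y_i,V_i),\qquad \xi(y,v):=\hat s(y)\hat g_1(v)-(1-\hat s(y))\hat g_0(v).$$

*Step 6 (Rounding).* Draw $U$ uniformly from $\{0,\dots,b-1\}$. For a set $T$, let $j(T)$ be the unordered pair obtained by replacing each entry $x$ of its table by $b\lfloor(x+U)/b\rfloor$. If $j(\hat T)$ is a guess and $n\,\partial(T_{j(\hat T)},\hat T)\le n^{1/10}$, return $\hat\Theta:=T_{j(\hat T)}$. Otherwise return $\hat\Theta:=\hat T$.

This is the *short version*. For fixed $m$ it calls the informed rule polynomially many times.

To control expected loss we also use a *long version*, which differs only in having a larger pilot list. For each guess $j$, and each array differing from $Y^j$ at no more than $n^{3/5}$ nodes, add to the list the outputs of $n$ independent runs of $A_{w^j}$ on that array. The long version is not computationally efficient.

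### 3.3 Related Methods

Earlier results on accuracy are mainly of three kinds.

(a) *Rates for particular collections.* Carlstein and Krishnamoorthy (1992) obtained rates slower than $n^{-1/2}$, and Ferger (2004) developed their approach through set-indexed empirical processes. For a change point between unknown distributions, Dümbgen (1991) obtained the rate $1/n$, and Madrid Padilla, Yu, Wang, and Rinaldo (2019) obtained nearly minimax bounds in terms of the Kolmogorov distance. Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995) found minimax rates for smooth boundaries. These results do not match the leading constant available for a given known pair $(F,G)$.

(b) *Efficiency in a particular problem.* Ritov (1990) estimated a single change point efficiently when the unknown distributions approach each other along a regular family. Arias-Castro, Castro, Tánczos, and Wang (2018) compared permutation and rank scans with informed scans for detection in exponential families. Inequality (1) is an adaptivity statement in the spirit of Bickel (1982), but its proof uses no limit experiment.

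(c) *Universal decoding.* A collection of boundaries can be viewed as a binary code, and $(F,G)$ as a channel. Decoders that do not know the channel attain the informed error exponents for random codes and for suitably selected codes (Csiszár and Körner 1981; Feder and Lapidoth 1998; Elkayam and Feder 2026). Here the collection is prescribed, and we compare numbers of misclassified nodes.

Several ingredients are borrowed. Step 4 applies the Kolmogorov–Smirnov criterion of Carlstein and Krishnamoorthy to the masked nodes. Masking pixels with random values comes from self-supervised denoising (Batson and Royer 2019; Krull, Buchholz, and Jug 2019). Unbiased label scores underlie the denoiser of Weissman, Ordentlich, Seroussi, Verdú, and Weinberger (2005).

The closest precedent for Step 5 is Ordentlich (2020). He used added noise to combine two arbitrary denoisers on a known binary symmetric channel, with vanishing additive excess loss; see also Oliveira, Lei, and Tibshirani (2021). Step 6 resembles Le Cam's discretization of preliminary estimates and the random rounding of Impagliazzo, Lei, Pitassi, and Sorrell (2022). The long pilot list uses the blowing-up idea of Ahlswede, Gács, and Körner (1976).

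## 4. THEORETICAL PROPERTIES OF THE BOUNDARY ESTIMATOR

### 4.1 Comparing Pairs of Distributions

A pair $(P,Q)$ *dominates* $(P',Q')$ if a single Markov kernel sends $P$ to $P'$ and $Q$ to $Q'$. Applying that kernel at each node shows that $R(\mathcal T;P,Q)\le R(\mathcal T;P',Q')$. Define
$$\mathcal Z(P,Q):=\Big\{\Big(\int\varphi\,dP,\int\varphi\,dQ\Big):0\le\varphi\le1\Big\}.$$
This compact convex set contains the diagonal of the unit square. Blackwell (1953) proved that domination is equivalent to $\mathcal Z(P',Q')\subseteq\mathcal Z(P,Q)$.

If $a,a'\ge0$ and $a+a'\le1$, it follows that
$$(P,Q)\ \text{ dominates }\ \big((1-a)P+aQ,\ (1-a')Q+a'P\big).\tag{3}$$
Indeed, a point $(x,y)$ of $\mathcal Z(P,Q)$ is replaced by a convex combination of $(x,y)$, $(x,x)$, and $(y,y)$. In particular, $R_\lambda$ is nondecreasing in $\lambda$.

### 4.2 Asymptotic Results

Throughout, $\eta:=n^{-1/25}$ and $1/\log n\le\varepsilon\le\frac12$. The first theorem compares realized errors and involves no collection $\mathcal T$.

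**Theorem 1 (Conversion of an arbitrary rule).** Suppose that $\Theta$ satisfies R, that $\sup_x|F(x)-G(x)|\ge\kappa>0$, and that $16/(\theta\kappa)\le m\le\log n$. Let $\hat\Theta$ be either version of the estimator, built from any informed rule. For $n$ sufficiently large, one can define jointly with $\hat\Theta$ a random pair $w=(w_1,w_0)$ and a random set $T^*$ with the following properties.

(a) Given $w$, the set $T^*$ is distributed as the output of $A_w$ on independent observations with law $w_1$ on $\Theta$ and law $w_0$ on $\Theta^c$.

(b) With probability at least $1-\eta$,
$$\partial(\hat\Theta,\Theta)\le\big(1+\eta+C\varepsilon^{-4}\partial(T^*,\Theta)\big)\,\partial(T^*,\Theta),$$
and moreover $\hat\Theta=T^*$ if $n\,\partial(T^*,\Theta)\le n^{1/10}/4$.

The constant $C$ and the threshold for $n$ depend only on $\theta$ and $\kappa$. In addition:

(c) If $F$ and $G$ are fixed, $m\to\infty$, and $\limsup\varepsilon<\lambda<\frac12$, then $w$ dominates $(F_\lambda,G_\lambda)$ with probability $1-O(n^{-r})$ for every $r$, uniformly in $\Theta$.

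The inequality in (b) has no additive term. It therefore preserves exact recovery as well as rates and constants.

**Corollary 1 (Transfer of a guarantee).** Let $B$ be any estimator, and let $(F^0,G^0)$ be any pair. Take $m=\lfloor\log n\rfloor$ and $\varepsilon=1/\log n$. There is a randomized rank estimator $\hat\Theta$, depending only on $B$ and $(F^0,G^0)$, with the following property. Suppose that $F\ne G$ are fixed, that $(F_\lambda,G_\lambda)$ dominates $(F^0,G^0)$ for some $\lambda>0$, and that $\mathcal T$ satisfies R. Then, for large $n$ and all $t\ge0$,
$$\max_{\Theta\in\mathcal T}\mathbf P_{\Theta,F,G}\{\partial(\hat\Theta,\Theta)>(1+\eta+Ct\log^4n)\,t\}\le\max_{\Theta\in\mathcal T}\mathbf P_{\Theta,F^0,G^0}\{\partial(B,\Theta)>t\}+2\eta .$$

For the remaining results, take $m=\lfloor\log n\rfloor$ and use the long version. Let $A_w$ be minimax for $\mathcal T$ under $w$; such a rule exists because the decision problem is finite.

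**Theorem 2 (Minimax risk of an arbitrary collection).** Let $\mathcal T$ satisfy R, fix $F\ne G$, and fix $\lambda$ with $\limsup\varepsilon<\lambda<\frac12$. For $n$ sufficiently large,
$$\max_{\Theta\in\mathcal T}\mathbf E_{\Theta,F,G}\,\partial(\hat\Theta,\Theta)\le\big(1+\eta+C\varepsilon^{-4}R_\lambda\big)R_\lambda+\eta/n.\tag{4}$$
Here $C$ depends only on $\theta$ and $\sup|F-G|$. The threshold for $n$ depends on $\mathcal T$ only through $\theta$.

The choice $\varepsilon=1/\log n$ gives (1). With a fixed $\varepsilon<\lambda$, inequality (1) holds whenever $R_\lambda\to0$, however slowly.

Because $R_\lambda$ is monotone, a small dilution can matter at only a few levels of contrast.

**Corollary 2 (No dilution at most contrasts).** In Theorem 2 take $\varepsilon=1/\log n$. Suppose that $R_\lambda=O(r_n)$ for each $\lambda<\frac12$, where $1/n\le r_n=o(1/\log^4n)$. Let $\hat R_\lambda$ be the maximum risk of $\hat\Theta$ when the data come from $(F_\lambda,G_\lambda)$. Then $(\hat R_\lambda-R_\lambda)/r_n\to0$ in Lebesgue measure on $0<\lambda<\frac12$.

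The user also need not commit to one collection.

**Corollary 3 (Several collections).** Given at most $n$ collections, there is one randomized rank estimator that satisfies (4), with $n^{-9/10}$ in place of $\eta/n$, for each of them that meets the assumptions of Theorem 2.

### 4.3 Necessity of the Restrictions

**Proposition 1.**

(a) In Example 4 there are two pairs, both with $R_\lambda\le\lambda$, such that every estimator has maximum risk at least $\frac14-o(1)$ under one of them.

(b) There is a sequence of grids and collections satisfying R, with $\log|\mathcal T|=o(n)$, and a family of pairs with the following properties. Every pair has $R_0=0$ and $R_\lambda=o(1/\log^4n)$ for all $\lambda<\frac12$. Yet every sequence of estimators has maximum risk at least $n^{-1/2}$ infinitely often, under some fixed pair in the family.

By (a), the quadratic term in (4) cannot be deleted. By (b), $R_\lambda$ cannot in general be replaced by $R_0$, even when the quadratic term is negligible. We do not claim that the powers of $\varepsilon$ and $n$ in (4) are optimal.

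## 5. EXAMPLES REVISITED

We first record a crude bound. Choose $x$ with, say, $F(x)>G(x)$, and maximize $\sum_{i\in T}(\mathbf I\{X_i\le x\}-\frac12F(x)-\frac12G(x))$ over $T\in\mathcal T$. Under $(F_\lambda,G_\lambda)$, Hoeffding's (1963) inequality shows that a given $T$ scores at least as high as $\Theta$ with probability at most $\exp\{-c|T\circ\Theta|\}$. A union bound gives
$$R_\lambda=O\big((1+\log|\mathcal T|)/n\big).$$
Hence (1) applies to every collection satisfying R with $\log|\mathcal T|=o(n/\log^4n)$. This cardinality bound follows from condition R.3 of Carlstein and Krishnamoorthy with any positive rate exponent.

*Example 1. Lipschitz Boundaries.* Here the dilution can be removed for every pair, provided that the slope is not too large.

**Theorem 3 (Exact minimax constant).** Let $d\ge1$ and $0<c_0<1-2\theta$. Let $\hat\Theta$ be the estimator of Theorem 2 for $\mathcal L_k$, with $\varepsilon=1/\log n$. For every $F\ne G$, the limit $\Gamma(F,G):=\lim_kk\,R(\mathcal L_k;F,G)$ exists and is finite, and
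$$\lim_{k\to\infty}k\,\max_{\Theta\in\mathcal L_k}\mathbf E_{\Theta,F,G}\,\partial(\hat\Theta,\Theta)=\Gamma(F,G).$$
The constant is positive unless $F$ and $G$ are mutually singular.

For $d\ge2$, Corollary 3 gives one estimator attaining this constant for all admissible rational $(c_0,\theta)$ at once. For larger $c_0$ our conclusion is weaker. The proof of Theorem 3 still shows that $R_\lambda$ has exact order $1/k$ for $0<\lambda<\frac12$, so Corollary 2 gives $\hat R_\lambda/R_\lambda\to1$ in measure.

*Example 2. Scrambled Staircases.* Here $|\mathcal T|\le2\cdot4^k(k!)^2$ and $n=k^2$. Inequality (1) therefore holds, although there is no useful bound on the perimeter.

*Example 3. Binary Image Algorithms.* Suppose that some test based on one observation distinguishes $F$ from $G$ with both error probabilities below $p$. The test need not be known. For small $\lambda$, the pair $(F_\lambda,G_\lambda)$ then dominates the binary pair with flip probability $p$. Corollary 1 transfers any bound $t=o(1/\log^4n)$ on the algorithm's error, over a collection satisfying R, with the same leading constant and asymptotically the same confidence.

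*Example 4. Clustering.* By Proposition 1(a), knowledge of $F$ and $G$ is valuable here. The informed risk at a positive dilution does not tend to zero, so there is no conflict with (1).

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

In this section $C$ and $c$ denote positive constants depending only on $\theta$ and $\kappa$, and $n$ is large. We write $\tilde O(x)$ for a quantity bounded in absolute value by $x(\log n)^C$. A probability is *negligible* if it is $O(n^{-r})$ for every $r$, uniformly in the remaining parameters. Put $L(T):=n\,\partial(T,\Theta)$.

Call $\Theta$ region 1 and $\Theta^c$ region 0. Let $\sigma_i$ be the region of node $i$, and let $n_\sigma$ be the size of region $\sigma$. Let $N=(N_1,N_0)$ be the table of $\Theta$, and put $f_\sigma:=N_\sigma/n_\sigma$. Each rank group has at most $2n/m$ members, so
$$f_\sigma(y)\le2/(\theta m).\tag{5}$$
The law of $Y$ is invariant under permutations within regions. Given $N$, therefore, $Y$ is uniform over the arrays with that table.

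Call $N$ *good* if the separation $\kappa_N$ of $(f_1,f_0)$ is at least $\kappa/2$. Choose $x$ with $|F(x)-G(x)|\ge3\kappa/4$. Outside a negligible event, the two regional empirical distribution functions differ at $x$ by at least $5\kappa/8$. Enlarge $\{i:X_i\le x\}$ to a union of whole rank groups. By (5), this changes the difference by at most $2/(\theta m)\le\kappa/8$. Hence $N$ is good outside a negligible event.

In Lemmas 1–4 we condition on a good $N$ and on $U$. Put $j^\circ:=j(\Theta)=\{a_1,a_0\}$, indexed so that $\|a_\sigma-N_\sigma\|_1\le mb$. Then $\|p_\sigma-f_\sigma\|_1=\tilde O(n^{-3/5})$, so $j^\circ$ is a guess whose separation is at least $\kappa/4$. Write $w,K,Z,Y^\circ,T^\circ$ for the objects attached to $j^\circ$, and put $L^\circ:=L(T^\circ)$.

Let $H_\sigma$ be the part of $H$ in region $\sigma$, and put $h_\sigma:=|H_\sigma|$. Outside a negligible event,
$$\varepsilon\theta n/2\le h_\sigma\le2\varepsilon n.\tag{6}$$

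**Lemma 1.** Let $Y^*$ have independent coordinates with laws $w_{\sigma_i}$. Uniformly over functions $0\le\varphi\le1$,
$$\mathbf E\varphi(Y^\circ)\le\big(1+\tilde O(n^{-1/10})\big)\mathbf E\varphi(Y^*)+\text{a negligible term}.$$

*Proof.* All tables in this proof are taken with respect to $\Theta$. Outside a negligible event, the entries of $D_\sigma$ are $\tilde O(n^{-1/2})$. Since $|s|$ and $|1-s|$ are at most $4/\kappa$, the bracket in (2) is then retained. The label score has mean $\sigma$ under $p_\sigma$, so $p_\sigma K=u_\sigma+D_\sigma$; that is, $a_\sigma K=M_\sigma$.

Given $Y$ and $K$, row $\sigma$ of the table of $Z$ has mean $N_\sigma K$, and $\|N_\sigma K-M_\sigma\|_1\le mb$. Each entry is a sum of independent indicators, each with variance at most $\rho$. By Bernstein's inequality, it is within $\tilde O(n^{3/8})$ of its mean outside a negligible event.

Adding or deleting at most $mb$ trials turns $M_\sigma$ into a multinomial vector $M'_\sigma$ with $n_\sigma$ trials. Outside a negligible event, the table of $Z$ is thus within $\tilde O(n^{2/5})$ of $M'$. Choose arrays with these two tables that differ at as few nodes as possible, and apply the same uniform permutation within regions to both. The law of $Z$ is invariant under such permutations. We have therefore coupled $Z$ with an array $Z'$ having independent coordinates with laws $u_{\sigma_i}$, so that the two differ at $\tilde O(n^{2/5})$ nodes outside a negligible event.

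Mask both arrays with the same $H$ and $V$. This produces copies of $Y^\circ$ and $Y^*$. Condition on $Z,Z',H$, and let $t,t'$ be the tables of $Z,Z'$ off $H$. The masked tables are $t+Q$ and $t'+Q$, where the $Q_\sigma$ are independent multinomial vectors with $h_\sigma$ trials and probabilities $\nu$. The difference $e:=t-t'$ has zero row sums, and $\|e\|_1=\tilde O(n^{2/5})$.

Suppose that every entry of a possible value $q$ of $Q$ is within $\sqrt n\log n$ of its mean. Then
$$\frac{\mathbf P\{Q=q\}}{\mathbf P\{Q=q+e\}}=\prod_{\sigma,y}\frac{(q_\sigma(y)+e_\sigma(y))!}{q_\sigma(y)!}\le\big(1+\tilde O(n^{-1/2})\big)^{\|e\|_1}=1+\tilde O(n^{-1/10}).$$
To see the inequality, note that each row leaves equally many factors in the numerator and denominator. By (6), each factor is $(h_\sigma/m)(1+\tilde O(n^{-1/2}))$.

The other values of $q$ have negligible total probability. This proves the lemma for functions of the table. Both masked arrays are uniform given their tables, so the general case follows. ∎

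Put $q^j_\sigma:=(1-\varepsilon)f_\sigma K_j+\varepsilon\nu$.

**Lemma 2.** Outside a negligible event, the following hold for all $\sigma,y,v$.

(i) If $T$ or $T^c$ is in the pilot list, then
$$\#\{i\in H_\sigma\cap T:Y_i=y\}=|H_\sigma\cap T|\,f_\sigma(y)+\tilde O(n^{4/5}).$$

(ii) For any guess $j$ and $T\in\{T_j,T_j^c\}$, put $E:=T\circ\Theta$ and $E_{\sigma v}:=\{i\in E:\sigma_i=\sigma,\ Y^j_i=v\}$. Then
$$\#\{i\in H\cap E_{\sigma v}:Y_i=y\}=|E_{\sigma v}|\,\frac{\varepsilon f_\sigma(y)}{m\,q^j_\sigma(v)}+\tilde O\big(|E|^{1/2}\big).$$

*Proof.* Temporarily let the $Y_i$ be independent with laws $f_{\sigma_i}$. The actual law is this product law conditioned on the table being $N$. Since $N$ is a most likely table, that event has probability at least $(n+1)^{-2m}$. Returning to the actual law therefore multiplies failure probabilities by at most $\exp\{O(\log^2n)\}$.

Fix $j$. Condition on $K_j$, on $Y^j$, and on the internal randomization of the rule. This fixes all listed sets attached to $j$. The pairs $(\mathbf I\{i\in H\},Y_i)$ remain independent across nodes, and
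$$\mathbf P\{i\in H,\ Y_i=y\mid K_j,Y^j\}=\frac{\varepsilon f_{\sigma_i}(y)}{m\,q^j_{\sigma_i}(Y^j_i)}.$$
The count in (ii) is thus binomial with the stated mean. By Hoeffding's inequality, a deviation exceeding $|E|^{1/2}\log^2n$ has probability at most $2\exp\{-2\log^4n\}$. There are $\exp\{O(\log^2n)\}$ counts to consider.

For (i), condition on $H$ as well. The $Y_i$ with $i\in H$ are then independent with laws $f_{\sigma_i}$. A deviation exceeding $n^{4/5}\log n$ has probability at most $2\exp\{-2n^{3/5}\log^2n\}$. Even the long list has only $\exp\{O(n^{3/5}\log n)\}$ members. Union bounds complete the proof. ∎

Let $\gamma$ be the smallest value of $\partial(T,\Theta)$ over the pilot list. Note that $\gamma\le\partial(T^\circ,\Theta)$. The next two lemmas are deterministic. They assume (6), the conclusions of Lemma 2, and $\gamma\le c\varepsilon^2$ for a sufficiently small $c$.

**Lemma 3.** After exchanging the names of the regions if necessary,
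$$m\max_{\sigma,y}|\hat f_\sigma(y)-f_\sigma(y)|\le\delta:=C\gamma/\varepsilon+n^{-1/5}(\log n)^C.$$

*Proof.* For $T$ in the pilot list, put $t_\sigma:=|H_\sigma\cap T|$ and $e(T):=1-|t_1/h_1-t_0/h_0|$. Lemma 2(i), applied to $T$ and $T^c$, gives
$$D(T)=\kappa_N\,\frac{h_1h_0}{h_1+h_0}\,(1-e(T))+\tilde O(n^{4/5}).$$
The quantity $e(T)$ is the sum of the misclassified proportions of $H_1$ and $H_0$, under the better labeling of $T$. The best member of the list thus has $e(T)\le2\gamma/(\varepsilon\theta)$. Consequently,
$$e(\tilde T)\le2\gamma/(\varepsilon\theta)+\tilde O(n^{-1/5}).$$

Name the regions so that $t_1/h_1\ge t_0/h_0$ for $\tilde T$. By Lemma 2(i) and (6), $\hat f_\sigma$ is within $\tilde O(n^{-1/5})$ of a mixture of $f_\sigma$ and $f_{1-\sigma}$ that gives weight at most $Ce(\tilde T)$ to the latter. Now apply (5). ∎

**Lemma 4.** With $\alpha:=C\delta/\varepsilon\le1$,
$$L(\hat T)\le(1+\alpha)L^\circ+\tilde O\big(\sqrt{L^\circ}+1\big).\tag{7}$$

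*Proof.* Put $g_\sigma:=(1-\varepsilon)f_\sigma+\varepsilon\nu$, so that $g_\sigma(v)\le C/m$. By Lemma 3, the separation of $(\hat f_1,\hat f_0)$ is at least $\kappa/4$. Hence $|\hat s|\le C$ and $\sum_yf_\sigma(y)\hat s(y)=\sigma+O(\delta)$. It follows that
$$(2\sigma-1)\sum_yf_\sigma(y)\xi(y,v)=g_\sigma(v)+O(\delta/m).$$
For every guess, right or wrong, we have $|q^j_\sigma(v)-g_\sigma(v)|\le\rho\le\delta/m$ and $q^j_\sigma(v)\ge\varepsilon/m$. The last display therefore equals $q^j_\sigma(v)(1+O(\delta/\varepsilon))$.

For $T\in\{T_j,T_j^c\}$ and $E=T\circ\Theta$,
$$S(\Theta)-S(T)=\frac m\varepsilon\sum_{i\in H\cap E}(2\sigma_i-1)\,\xi(Y_i,Y^j_i).$$
Group the summands by $(\sigma,v,y)$ and apply Lemma 2(ii). The factors $q^j_\sigma(v)$ cancel, leaving
$$\big|S(\Theta)-S(T)-|E|\big|\le\tfrac13\alpha|E|+\Lambda|E|^{1/2},\qquad\Lambda=\tilde O(1).$$
Our choice of $c$ ensures that $\alpha\le1$.

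Let $x:=|\hat T\circ\Theta|$, and suppose that $x>L^\circ$, since otherwise (7) is immediate. Comparing $\hat T$ with the better labeling of $T^\circ$ gives
$$(1-\tfrac13\alpha)x\le(1+\tfrac13\alpha)L^\circ+2\Lambda\sqrt x.$$
This first yields $\sqrt x\le\sqrt{2L^\circ}+3\Lambda$. Substituting that bound on the right yields (7). ∎

Let $\mathcal U$ be the event that no rounded entry of $N$ changes when the entry is perturbed by at most $3n^{1/5}$. Then
$$\mathbf P\{\mathcal U^c\mid N\}\le2m(6n^{1/5}+2)/b=\tilde O(n^{-1/5}).\tag{8}$$

**Lemma 5.** Outside a negligible event,
$$L(\hat\Theta)\le\big(1+C\varepsilon^{-4}\gamma+\tilde O(n^{-1/20})\big)L^\circ+\tilde O(n^{1/10})\,\mathbf I\{\mathcal U^c\}.\tag{9}$$
Outside the same event, $\hat\Theta=T^\circ$ whenever $\mathcal U$ holds and $L^\circ\le n^{1/10}/4$.

*Proof.* If $\gamma>c\varepsilon^2$, then $\varepsilon^{-4}\gamma L^\circ\ge c^2n$, so (9) is trivial. In this case $L^\circ>n^{1/10}/4$, so the second assertion is vacuous.

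Otherwise (7) applies. Step 6 always gives $L(\hat\Theta)\le L(\hat T)+n^{1/10}$. This proves (9) when $L^\circ>n^{1/5}$, and also when $L^\circ\le n^{1/5}$ and $\mathcal U$ fails.

Suppose that $L^\circ\le n^{1/5}$ and $\mathcal U$ holds. By (7), $L(\hat T)\le3n^{1/5}$, so $j(\hat T)=j^\circ$. Hence $\hat\Theta$ is either $T^\circ$ or $\hat T$. If $L^\circ>n^{1/10}/4$, both satisfy (9). If $L^\circ\le n^{1/10}/4$, then
$$n\,\partial(\hat T,T^\circ)\le3L^\circ+\tilde O(n^{1/20})\le n^{1/10},$$
and Step 6 returns $T^\circ$. ∎

**Lemma 6.** The pair $w=w^{j^\circ}$ has property (c) of Theorem 1.

*Proof.* Constants in this proof may depend on $F$, $G$, and $\lambda$. Fix $\mu$ with $\limsup\varepsilon<\mu<\lambda$, and fix $\zeta>0$. Distances in the plane are taken in the maximum norm.

Step functions are dense in $L^1(F+G)$. We can therefore choose finitely many step functions $0\le\varphi\le1$ whose points are $\zeta$-dense in $\mathcal Z(F,G)$. For each, let $\psi(y)$ be the average of $\varphi(X_i)$ over rank group $y$. Then $\psi(Y_i)=\varphi(X_i)$ except in a bounded number of groups. By (5), Hoeffding's inequality, and $m\to\infty$, every point of $\mathcal Z(F,G)$ is within $2\zeta$ of $\mathcal Z(f_1,f_0)$ outside a negligible event.

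The rank groups have nearly equal sizes, so $\|\nu-(n_1f_1+n_0f_0)/n\|_1\le m/n$. Up to $o(1)$ in total variation, $w$ is therefore obtained from $(f_1,f_0)$ by the mixing in (3), with $a=\varepsilon n_0/n$ and $a'=\varepsilon n_1/n$. Let $(F',G')$ be obtained from $(F,G)$ by the same mixing. Every point of $\mathcal Z(F',G')$ is within $3\zeta$ of $\mathcal Z(w)$. Since $a,a'\le\mu$, statement (3) also gives $\mathcal Z(F_\mu,G_\mu)\subseteq\mathcal Z(F',G')$.

It remains to turn this approximate inclusion into an exact one. In coordinates $u=(x+y)/2$ and $v=(x-y)/2$, each set $\mathcal Z$ has the form $\{-z(1-u)\le v\le z(u)\}$. Its profile $z$ is concave and satisfies $0\le z(u)\le\min\{u,1-u\}$, so it is 1-Lipschitz.

Let $z$ and $z_w$ be the profiles of $(F_\mu,G_\mu)$ and $w$. We have shown that $z_w\ge z-6\zeta$. The profile of $(F_\lambda,G_\lambda)$ is $\beta^2z$, where $\beta:=\{(1-2\lambda)/(1-2\mu)\}^{1/2}<1$.

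Because $F\ne G$, the function $z$ is positive on $(0,1)$. Choose $u_0$ so small that $z(u_0)\ge\beta u_0z'(0+)$ and the analogous inequality holds at the other endpoint. Then choose $\zeta$ so small that $z-6\zeta\ge\beta z$ on $[u_0,1-u_0]$. For $u\le u_0$, concavity gives
$$z_w(u)\ge(u/u_0)z_w(u_0)\ge\beta^2u\,z'(0+)\ge\beta^2z(u).$$
The other endpoint is treated in the same way. Hence $z_w\ge\beta^2z$ everywhere, and Blackwell's criterion applies. ∎

*Completion of the proof.* Given a good $N$ and $U$, Lemma 1 shows that the law of $T^\circ$ is within $\tilde O(n^{-1/10})$ in total variation of the law in (a). Obtain $T^*$ by a maximal coupling. If $N$ is not good, take $w=(\nu,\nu)$ and draw $T^*$ as in (a). Part (b) follows from Lemma 5, (8), and $\gamma\le\partial(T^\circ,\Theta)$. Part (c) is Lemma 6. ∎

### A.2 Proof of Theorem 2 and Corollaries 1–3

*Theorem 2.* Fix $\Theta\in\mathcal T$. Condition on $(N,U)$ such that $N$ is good and $w$ dominates $(F_\lambda,G_\lambda)$; the remaining values have negligible probability. Since $A_w$ is minimax,
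$$\mathbf E\,\partial(A_w(Y^*),\Theta)\le R_\lambda.$$
Lemma 1 now gives $\mathbf EL^\circ\le(1+\tilde O(n^{-1/10}))\,nR_\lambda$, up to a negligible term.

We next show that $\gamma\le4R_\lambda$ outside a negligible event. Let $\mathcal B$ be the set of arrays on which a run of $A_w$ has error at most $4R_\lambda$ with probability at least $\frac12$. Two applications of Markov's inequality give $\mathbf P\{Y^*\in\mathcal B\}\ge\frac12$.

The Hamming distance from $Y^*$ to $\mathcal B$ changes by at most 1 when one coordinate changes. It therefore deviates from its mean by $t$ or more with probability at most $2\exp\{-2t^2/n\}$ (McDiarmid 1989). Since it vanishes with probability at least $\frac12$, its mean is at most $\sqrt n$. Thus it exceeds $n^{3/5}$ with negligible probability. By Lemma 1, the same holds for $Y^\circ$.

Outside a negligible event, then, the long list includes $n$ independent runs on a member of $\mathcal B$. All of them fail with probability at most $2^{-n}$, which proves the claim about $\gamma$. Take expectations in (9) and use (8) to obtain (4). ∎

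*Corollary 1.* If some ordering of $w$ dominates $(F^0,G^0)$, let $A_w$ apply a corresponding kernel at every node and then apply $B$. Otherwise define $A_w$ arbitrarily. On the event in Theorem 1(c), $T^*$ is distributed as $B$ under $(\Theta,F^0,G^0)$ or under $(\Theta^c,F^0,G^0)$. Both sets belong to $\mathcal T$, so Theorem 1(b) gives the result. ∎

*Corollary 2.* A dilution of a diluted pair is again a dilution of $(F,G)$. For fixed $\lambda$ and $h>0$ with $\lambda+h<\frac12$, Theorem 2 therefore gives
$$R_\lambda\le\hat R_\lambda\le R_{\lambda+h}+o(r_n).$$
If $a+h<\frac12$, monotonicity gives $\int_0^a(R_{\lambda+h}-R_\lambda)\,d\lambda\le hR_{a+h}$. For fixed $a$ and small $h$, this is $O(hr_n)$. Apply Markov's inequality, and let $n\to\infty$, then $h\to0$, and then $a\to\frac12$. ∎

*Corollary 3.* Run Step 3 with the minimax rule of every collection, pool the lists, and return $\hat T$ from Step 5. The union bounds in Lemma 2 tolerate a further factor $n$. Hence (7) holds for the set $T^\circ$ of each rule. Its remainder is at most $n^{-1/20}L^\circ+\tilde O(n^{1/20})$. The case $\gamma>c\varepsilon^2$ is handled as in Lemma 5, and expectations are bounded as in Theorem 2. ∎

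### A.3 Proof of Theorem 3

Write $R_k(\lambda):=R(\mathcal L_k;F_\lambda,G_\lambda)$. Constants may now depend on $F,G,d,c_0,\theta$.

**Lemma 7.** There are numbers $\omega_B\to0$ such that, for all large integers $B$ and all $0\le\lambda\le\frac14$,
$$\limsup_{k\to\infty}kR_k(\lambda)\le(1+\omega_B)BR_B(\lambda)+\omega_B.\tag{10}$$

*Proof.* We construct an informed estimator. The bottom $\lfloor\theta k\rfloor$ layers reveal which distribution lies below the boundary, with error probability exponentially small in $k$. We may therefore assume that it is known to be $F_\lambda$.

Choose $x$ with $F(x)\ne G(x)$, say $F(x)>G(x)$. In column $z$, let $\tilde t(z)$ maximize the partial sums, from the bottom, of $\mathbf I\{X_i\le x\}-\frac12F(x)-\frac12G(x)$. By Hoeffding's inequality,
$$\mathbf P\{|\tilde t(z)-\lfloor\phi(z)\rfloor|\ge t\}\le Ce^{-t/C}.\tag{11}$$
Tile the base with cubes of side $B$. In the $o(k^{d-1})$ leftover columns, use $\tilde t$.

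Consider one tile. Let $\tau$ and $\tilde\tau$ be the midranges of $\phi$ and $\tilde t$ over it, and let $e$ be the largest column error in it. Put $g:=\lceil\sqrt B\rceil$, and draw $W$ uniformly from $\{0,\dots,g-1\}$. Let $r$ be the largest member of $W+g\mathbf Z$ not exceeding $\tilde\tau-B/2$.

Apply a minimax estimator for $\mathcal L_B$ to the window of heights $r+1,\dots,r+B$. (A nearly minimax estimator serves equally well.) Of its two labelings, keep the one closer to that given by $\tilde t$. Assign nodes below the window to the lower region and nodes above it to the upper region. If the window leaves the grid, use $\tilde t$ instead.

Suppose that $e\le B^{1/4}$, so that $|\tilde\tau-\tau|\le B^{1/4}+1$. Then $r$ belongs to a set of at most two values determined by $\phi$ and $W$ alone. This set has two members with probability $O(B^{-1/4})$. For each member, throughout the tile,
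$$|\phi-r-B/2|\le c_0B/2+O(\sqrt B)\le(\tfrac12-\theta)B.$$
For large $k$, each such window lies in the grid and contains a member of $\mathcal L_B$. Given $W$, the expected number of errors in each such window, under the better labeling, is at most $B^dR_B(\lambda)$.

The column estimates misclassify at most $B^{d-3/4}$ nodes of the window. They can select the worse labeling only when both labelings have $B^d/2+O(B^{d-3/4})$ errors. This costs a factor $1+O(B^{-3/4})$. The event $e\le B^{1/4}$ therefore contributes at most $(1+O(B^{-1/4}))B^dR_B(\lambda)$ to the expected number of errors over the tile.

If $e>B^{1/4}$, there are at most $CB^{d-1}(B+e)$ errors. By (11), this case contributes $o(1)$ as $B\to\infty$. Summing over at most $(k/B)^{d-1}$ tiles proves (10). ∎

Take $\lambda=0$ in (10). The upper limit of $kR_k(0)$ is finite and is at most its lower limit, so $\Gamma(F,G)$ exists.

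By (10), $R_k(\lambda)=O(1/k)$. Theorem 2 then bounds the upper limit of $k$ times the maximum risk of $\hat\Theta$ by the right side of (10), for every $0<\lambda\le\frac14$. For fixed $B$, dilution changes the law of the data by at most $B^d\lambda$ in total variation, so $R_B(\lambda)\to R_B(0)$ as $\lambda\to0$. Letting $\lambda\to0$ and then $B\to\infty$ gives the upper bound $\Gamma(F,G)$. The lower bound holds for every estimator by the definition of $R_k(0)$.

For positivity, let $\phi$ take only the values $\lfloor k/2\rfloor$ and $\lfloor k/2\rfloor-\min\{c_0,\frac12\}$. These functions label one layer arbitrarily and fix all other labels. Label any estimate so that it agrees with at least half of the fixed labels. For large $k$, $n\partial$ is then at least the number of errors in the free layer. Under the uniform prior, each node of that layer is misclassified with probability at least $\frac12(1-\mathrm{TV}(F,G))$. Hence $\Gamma(F,G)\ge\frac12(1-\mathrm{TV}(F,G))$. ∎

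Neither this lower bound nor (11) uses the restriction on $c_0$, and (11) holds for each $\lambda<\frac12$ with a constant depending on $\lambda$. This gives the order $1/k$ quoted in Section 5.

### A.4 Proof of Proposition 1

(a) Let the first pair be uniform on $\{1,2\}$ and $\{3,4\}$, and the second uniform on $\{1,3\}$ and $\{2,4\}$. Classifying each node by its own value gives $R_\lambda\le\lambda$.

Draw the $X_i$ independently and uniformly from $\{1,2,3,4\}$. Put $\Theta:=\{i:X_i\in\{1,2\}\}$ and $\Theta':=\{i:X_i\in\{1,3\}\}$. Given $\Theta$, the data follow the first pair; given $\Theta'$, they follow the second. Both sets belong to $\mathcal T$ with probability tending to 1, and $\partial(\Theta,\Theta')\to\frac12$ in probability. By the triangle inequality, the two maximum risks sum to at least $\frac12-o(1)$.

(b) The $j$th grid has $n=j^22^{j^4}$ nodes, divided into blocks of $j^2$ nodes. Let $\mathcal T$ contain the unions of blocks that satisfy R with $\theta=\frac14$. For a set $A\subset(0,1]$ of measure $\frac12$, let $F$ and $G$ be uniform on $A$ and on its complement. Then $R_0=0$. A majority vote in each block gives $R_\lambda\le\exp\{-c_\lambda j^2\}=o(1/\log^4n)$.

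Choose $A$ at random, once for all grids, as follows. Split $J_j:=(2^{-j},2^{1-j}]$ into $n^3$ equal cells, where $n$ is the size of the $j$th grid. Put the left or right half of each cell into $A$ according to an independent fair coin. Give the blocks independent fair labels; the resulting set fails R with probability $o(1/n)$.

On the $j$th grid, call a block *hidden* if all its observations lie in $J_j$. This has probability $2^{-j^3}$, whatever $A$ and the label may be. Except with probability at most $1/n$, no two observations share a cell of $J_j$. The cell coins then make the labels of the hidden blocks independent and fair, given all the data.

Let $M$ be the number of hidden blocks. Let $L'$ be the smaller of the numbers of errors made on these blocks by an estimate and by its complement. Then $L'\le n\partial$. In the absence of a shared cell, the Cauchy–Schwarz inequality shows that the conditional mean of $L'$ is at least $\frac12j^2(M-\sqrt M)$. This is at least $j^2M/4$ when $M\ge4$.

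Put $r_j(A):=2^{j^3}\mathbf E\{L'\mid A\}/n$. We have $0\le r_j(A)\le1$ and $\mathbf Er_j(A)\ge\frac14-o(1)$. By the reverse Fatou lemma, some fixed $A$ has $\limsup_jr_j(A)\ge\frac14$. Under the corresponding pair, the maximum risk is at least $2^{-j^3}/8>n^{-1/2}$ for infinitely many $j$. ∎
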